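# Summary Statistic Privacy from Samples: Hiding Without Learning the Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Summary statistic privacy bounds the probability that an attacker guesses a secret statistic of a data distribution to within a tolerance. Its theory concerns mechanisms that are given the distribution, whereas a data holder has only samples. We determine the worst-case cost of this gap when the prior over distributions is known.

Consider any mechanism that is given the distribution and has Wasserstein-1 distortion at most $\Delta$. For every sample size and every integer $t\ge1$, we convert it into a mechanism that sees only the samples and never moves them by more than $t\Delta$ on average. The attacker's success probability rises by at most $5t^{-1/3}$, simultaneously for all real-valued secrets and all tolerances. The bound holds on every complete separable metric space, with no dependence on dimension or sample size. We prove that the rate $t^{-1/3}$ is optimal for such a simultaneous guarantee.

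For one bounded secret on a finite record space, the optimal rate is $1/t$ if the original success probability may also double. We do not claim computational efficiency.

## I. Introduction

An organization that shares data may need to conceal a property of the underlying population, such as its mean traffic or the fraction of its servers of some type. Lin, Wang, Sekar and Fanti [1] formalized this goal as *summary statistic privacy*. A distribution is drawn from a prior, a mechanism replaces it by a nearby distribution, and an attacker tries to guess a statistic of the original. They proved a general lower bound on distortion and gave near-optimal quantization mechanisms for several one-dimensional families.

These mechanisms read the true distribution. For a holder who has only a dataset, [1, §VI-C] proposes estimating the distribution first. It notes that this may be infeasible in high dimension and leaves the question open. The obstacle is real: for $q\ge3$, the minimax Wasserstein-1 error in estimating a distribution on $[0,1]^q$ from $n$ samples is of order $n^{-1/q}$ [2]. The holder may not even know the value of the secret it is trying to hide.

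We ask whether a privacy-distortion tradeoff that is achievable from the distribution is also achievable from samples. The answer is yes, up to a loss controlled by the factor by which distortion may grow. The distribution never has to be learned.

### A. Contributions

Throughout, the prior is known, and the mechanism being converted has distortion at most $\Delta$.

- **Lower bound (§IV).** For every $n$ and $t$, we construct a mechanism that hides each of a finite family of secrets. Every mechanism that sees only samples and has distortion $t\Delta$ gives the attacker an extra $t^{-1/3}/100$ on one of these secrets.

- **Mechanism design and a matching upper bound (§V).** Our *resampling mechanism* converts any mechanism, for any family of distributions and any prior. It has worst-case distortion $t\Delta$ and loses at most $5t^{-1/3}$ on every real-valued secret and every tolerance. So preserving all of a mechanism's guarantees to within a small $\eta$ costs a factor $\Theta(\eta^{-3})$ in distortion in the worst case. For one bounded secret on a finite record space, privacy level $T$ can be converted to $2T+16/t$, and the order $1/t$ is optimal.

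- **Case study (§VI).** Let the secret be the mean of a $[0,1]$-valued feature on a finite record space of diameter at most 1, with tolerance $\epsilon$. Suppose $n\Delta\ge\ln(1/T)$. Then privacy $O(T)$ costs a distortion factor $O\big(\min\{1/T,\;1+\sqrt{\ln(2/T)}/(\epsilon\sqrt n)\}\big)$. For small $T=1/m$ and $\epsilon\le T/12$, a factor $\Omega\big(\min\{1/T,\;1/(\epsilon\sqrt n)\}\big)$ can be necessary.

## II. Related Work

### A. Indistinguishability-Based Approaches

**Attribute privacy** [3] and **distribution privacy** [4] require specified hypotheses about the population to produce similar outputs. Their mechanisms take datasets as input and add calibrated noise to queries. They do not compare the distortion with that of a mechanism that knows the population.

### B. Information-Theoretic Approaches

**Extensions of summary statistic privacy** treat several secrets [5] and worst-case priors [6]. The latter framework has been applied to tables [6] and text [7], with the secret taken to be a function of the dataset. The holder then knows the secret. Here, as in [1], the secret belongs to the population.

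**Constrained observation.** The closest earlier work is by Wang, Basciftci and Ishwar [8]. They compare *full data* mechanisms, which see both the sensitive and the useful variable, with *output perturbation* mechanisms, which see only the useful one. For the privacy measures they consider, the two tradeoffs coincide when the common information of the variables equals their mutual information. Otherwise the tradeoffs differ for some distortion measure. Corollary 1 below bounds this gap for guessing probability and metric distortion, with no condition on the joint distribution. A similar observation constraint appears in group-blind fairness repair [9].

**Estimated priors.** Diaz et al. [10] study mechanisms designed from an estimate of the prior. That problem is complementary to ours, in which the prior is known and its realization is not.

### C. Sources of the Techniques

Our proposal step is a data-augmentation Gibbs step [11]. Analyzing reversible chains by martingales and time reversal is the method of Lyons and Zheng and of Naor, Peres, Schramm and Sheffield [12]. The step specific to this paper is to test the attacker's final guess against its guess at the start of the chain.

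The lower bound uses a standard Ramsey argument, related to the amenability of the group of order-preserving bijections of $\mathbb Q$ [13]. It was motivated by the question of whether reversible chains obey martingale-type bounds in non-superreflexive norms, which is settled for Markov type in [14]. No result of [14] is used.

The single-secret bound uses the minimax duality familiar from robust classification [15], [16]. It also uses a perturbed minimizer [17], which plays the role of the Steiner point in chasing nested convex bodies [18].

## III. Problem Formulation

**Notation.** We write $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$. Wasserstein-1 distance is $W_1$, and total variation distance is $d_{\rm TV}$. All maps are measurable.

**Original data.** Records lie in a complete separable metric space $(\mathcal X,d)$. A parameter $\theta$, taking values in a standard Borel space, is drawn from a prior. It specifies a distribution $\omega_\theta$ on $\mathcal X$. Given $\theta$, the dataset $X=(x_1,\dots,x_n)$ consists of independent samples from $\omega_\theta$. The parameter may be infinite-dimensional.

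**Statistical secret to protect.** A secret is a real-valued function $g(\theta)$.

**Data release mechanisms.** We distinguish two kinds, both possibly randomized.

- A *population mechanism* $\mathcal M$ reads $\theta$ and releases the parameter $\theta'$ of some distribution $\omega_{\theta'}$ on $\mathcal X$. These are the mechanisms analyzed in [1].
- A *dataset mechanism* $\mathcal A$ reads only $X$ and releases $Y\in\mathcal X^n$.

**Threat model.** The holder and the attacker know the prior and the family $\{\omega_\theta\}$. The attacker also knows the mechanism, sees its output, and has unlimited computing power.

**Privacy metric.** Following [1], for a tolerance $\epsilon\ge 0$ we set
$$
\Pi_{g,\epsilon}(\mathcal M)=\sup_{\hat g}\mathbb P\big(|\hat g(\theta')-g(\theta)|\le\epsilon\big),\qquad
\Pi_{g,\epsilon}(\mathcal A)=\sup_{\hat g}\mathbb P\big(|\hat g(Y)-g(\theta)|\le\epsilon\big).
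$$
Allowing randomized attackers does not change either supremum.

**Distortion metric.** A population mechanism has distortion at most $\Delta$ if $W_1(\omega_\theta,\omega_{\theta'})\le\Delta$ always. We take $\Delta>0$. A dataset mechanism has distortion at most $D$ if $d_n(X,Y)\le D$ always, where
$$
d_n(X,Y)=\frac1n\sum_{i=1}^n d(x_i,y_i).
$$
The experiments in [1] use the $W_1$ distance between the empirical distributions, which is the minimum of $d_n$ over reorderings of $Y$. Our upper bounds therefore hold for that distance too. So do our lower bounds, because their attacks ignore the order of the records.

**Formulation.** Given $\mathcal M$ with distortion at most $\Delta$, we seek $\mathcal A$ with distortion at most $t\Delta$ and with $\Pi_{g,\epsilon}(\mathcal A)-\Pi_{g,\epsilon}(\mathcal M)$ small. A release is often meant to protect several statistics against attackers with different tolerances. We therefore first ask for one $\mathcal A$ that works for all $(g,\epsilon)$.

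## IV. General Lower Bound on Privacy-Distortion Tradeoffs

**Theorem 1 (Lower bound for dataset mechanisms).** *For every $n\ge1$, $t\ge1$ and $\epsilon>0$, there are a finite record space, a prior, a population mechanism $\mathcal M$ with distortion at most $1$, and a finite family $\mathcal G$ of secrets with the following properties. Every $g\in\mathcal G$ has $\Pi_{g,\epsilon}(\mathcal M)=\frac12$. Every dataset mechanism with $\mathbb E\,d_n(X,Y)\le t$ has*
$$
\max_{g\in\mathcal G}\Pi_{g,\epsilon}(\mathcal A)\ \ge\ \frac12+\frac{t^{-1/3}}{100}.
$$

The dataset mechanism may depend on $\mathcal G$, and its distortion is constrained only in expectation.

In the construction, a record carries an increasing list of marks for each secret, and the attacker guesses the central mark. Moving to a neighboring record shifts the marks near one of about $N$ positions. The attacker keeps an advantage of order $1/N$ until its mark leaves this range of positions. For a typical secret, the mark follows a random walk that moves about once in $N$ steps, so leaving takes about $N^3$ steps.

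The marks must not reveal the position of the last shift. The next lemma, proved in Appendix A, provides such marks.

**Lemma 1.** *For every $m\ge1$ and $\delta>0$, there are an integer $R$ and a random strictly increasing sequence $U\in[R]^m$ such that $d_{\rm TV}(U_A,U_B)\le\delta$ for all $A,B\subseteq[m]$ of equal size. Here $U_A$ is the subsequence indexed by $A$.*

**Proof of Theorem 1.** Set
$$
N=\lceil 6t^{1/3}\rceil,\qquad K=2N+1,\qquad L=N^4,\qquad \kappa=\frac1{2(n+1)(L+1)}.
$$

*Step 1: a slow random walk.* Let $\sigma_0:\mathbb R\to\mathbb R$ equal $2u$ on $[0,1]$, $(u+3)/2$ on $[1,3]$, and $u$ elsewhere. For integers $i$, let $\sigma_i(u)=i+\sigma_0(u-i)$. Each $\sigma_i$ is an increasing bijection, and $\sigma_i(i+1)=i+2$.

Start at $0$ and apply $\ell$ independent maps, each uniform among the $2K$ maps $\sigma_i^{\pm1}$ with $|i|\le N$. We claim that the resulting point $W$ satisfies
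$$
\mathbb P(|W|>N-3)\le 6\ell/N^3. \tag{1}
$$

The function $\chi(u)=\sigma_0(u)+\sigma_0^{-1}(u)-2u$ is linear between integers and vanishes outside $(0,3)$. It has $\chi(1)=\frac12$ and $\chi(2)=-\frac12$. Hence $\sum_{i\in\mathbb Z}\chi(u-i)=0$ for all $u$, and a step from any $u$ with $|u|\le N-3$ has mean zero.

Each step has size at most $1$ and is nonzero for at most three values of $i$, so its second moment is at most $3/K$. Stop the walk when it leaves $[-(N-3),N-3]$. The stopped walk is a martingale, and Chebyshev's inequality bounds the exit probability by $3\ell/(K(N-3)^2)$. Since $N\ge6$, this gives (1).

*Step 2: the records.* Fix a finite 4-regular graph $G$ with no cycle of length at most $L$. Such graphs exist for every $L$ [19].

A *labeling* $\lambda$ gives each edge of $G$ an orientation and an integer $i\in[-N,N]$. Let $\Lambda$ be the set of all labelings. If an edge has tail $v$, head $v'$ and integer $i$ under $\lambda$, put $\sigma^\lambda_{vv'}=\sigma_i$ and $\sigma^\lambda_{v'v}=\sigma_i^{-1}$.

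Let $F$ consist of the integers in $[-N,N+3]$ and all images of $0$ under compositions of at most $L$ maps $\sigma_i^{\pm1}$ with $|i|\le N$. Let $F^+=F\cup\bigcup_{|i|\le N}\sigma_i(F)$. Lemma 1, with $m=|F^+|$ and $\delta=\kappa/|\Lambda|$, gives an integer $R$ and a random strictly increasing map $\psi:F^+\to[R]$.

A record is a pair $x=(v,\Phi)$. Here $v$ is a vertex of $G$, and $\Phi=(\phi^x_\lambda)_{\lambda\in\Lambda}$ is a family of strictly increasing maps $F\to[R]$. Records $x=(v,\Phi)$ and $x'=(v',\Phi')$ are *adjacent* if $vv'$ is an edge of $G$ and, for every $\lambda$,
$$
\phi^{x'}_\lambda(u)=\phi^x_\lambda\big(\sigma^\lambda_{vv'}(u)\big)\quad\text{whenever } u\in F\text{ and }\sigma^\lambda_{vv'}(u)\in F. \tag{2}
$$
This relation is symmetric. Let $d$ be the resulting graph distance, truncated at $L+1$.

*Step 3: the prior and the population mechanism.* Choose a uniform edge of $G$, and draw an independent copy $\psi_\lambda$ of $\psi$ for each $\lambda$. If $\lambda$ gives this edge the integer $i$, assign the map $\psi_\lambda|_F$ to its tail under $\lambda$, and the map $\psi_\lambda\circ\sigma_i|_F$ to its head. This produces two adjacent records. Order them by a fair coin to obtain $\theta=(x,x')$, and set
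$$
\omega_\theta=(1-\kappa)\delta_x+\kappa\,\delta_{x'},
$$
where $\delta_x$ is the point mass at $x$. This distribution determines $\theta$.

The mechanism $\mathcal M$ releases $\frac12\delta_x+\frac12\delta_{x'}$. Its distortion is at most $1$, and its output is independent of the coin.

*Step 4: the secrets.* Since secrets can be rescaled, we may take $\epsilon=R$. Let $v,v'$ be the vertices of $x,x'$, and let $i$ be the integer that $\lambda$ gives the edge $vv'$. Define
$$
g_\lambda(\theta)=\begin{cases}\phi^x_\lambda(i+1)+R&\text{if $v$ is the head},\\ \phi^x_\lambda(i+2)-R-1&\text{if $v$ is the tail}.\end{cases}
$$
By (2), the head's mark at $i+1$ equals the tail's mark at $i+2$. So the two outcomes of the coin give secrets that differ by $2R+1>2\epsilon$. Hence $\Pi_{g_\lambda,\epsilon}(\mathcal M)=\frac12$.

For $W\in F$, the guess $\phi^x_\lambda(W)$ succeeds exactly when
$$
v\text{ is the head and }W\ge i+1,\qquad\text{or}\qquad v\text{ is the tail and }W<i+2. \tag{3}
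$$

*Step 5: the attack.* Fix $\mathcal A$. To attack $g_\lambda$, pick a uniformly random released record $y$ and guess $\phi^y_\lambda(0)$. We average the success probability over a uniform $\lambda\in\Lambda$, independent of everything else.

Consider an ideal experiment in which $(v,v')$ is a uniform ordered edge, the maps $\phi^x_\lambda$ are independent copies of $\psi|_F$ drawn independently of $(v,v')$, and $\mathcal A$ receives $n$ copies of $x$. Changing the law of the maps costs at most $\kappa$ in total variation, by Lemma 1. Changing the dataset costs at most $n\kappa$. So the real and ideal laws of $(x,v',y)$ are within $(n+1)\kappa$.

Success is determined by $(x,v',y,\lambda)$, so we may work in the ideal experiment and subtract this error at the end. In that experiment,
$$
\mathbb E\,d(x,y)\le t+\kappa+(L+1)(n+1)\kappa\le2t.
$$
Moreover, given $(x,y)$, the vertex $v'$ is uniform among the four neighbors of $v$.

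*Step 6: the success probability.* Condition on $(x,y)$, and suppose first that $\ell=d(x,y)\le L$. Fix a shortest path from $x$ to $y$, and let $v=v_0,\dots,v_\ell$ be its vertices in $G$. Repeated use of (2) gives
$$
\phi_\lambda^y(0)=\phi_\lambda^x(W),\qquad W=\sigma^\lambda_{v_0v_1}\circ\cdots\circ\sigma^\lambda_{v_{\ell-1}v_\ell}(0).
$$
Deleting immediate backtracks does not change $W$. What remains is a simple path, because $G$ has no short cycles. Its edges have independent labels, so (1) applies to $W$. The edge $vv'$ can lie on this path only as its first edge, which happens with probability at most $\frac14$.

If $vv'$ is not on the path, its label is independent of $W$. By (3) and (1), the success probability is
$$
\frac12+\frac12\,\mathbb P(i+1\le W<i+2)\ \ge\ \frac12+\frac{1-6\ell/N^3}{2K}.
$$

If $vv'$ is the first edge, write $W=\sigma^\lambda_{vv'}(W')$, where $W'$ is independent of the label of $vv'$. Condition (3) becomes $W'\ge i+2$ when $v$ is the head, and $W'<i+1$ when $v$ is the tail. The success probability is then at least $\frac12-\frac1{2K}$.

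Combining the two cases,
$$
\mathbb P(\text{success}\mid x,y)\ \ge\ \frac12+\frac1{2K}\Big(\frac12-\frac{6\,d(x,y)}{N^3}\Big).
$$
This also holds when $d(x,y)=L+1$, because the right side is then negative.

Take expectations, and use $N^3\ge216t$ and $K\le15t^{1/3}$. In the real experiment, the average success probability is at least
$$
\frac12+\frac{2}{9K}-\frac1{2(L+1)}\ \ge\ \frac12+\frac{t^{-1/3}}{100}.
$$
Some $\lambda$ does at least as well as the average. ∎

## V. Data Release Mechanisms

We describe the resampling mechanism in §V-A and analyze it in §V-B. A faster rate for a single secret follows in §V-C.

### A. The Resampling Mechanism

Fix a population mechanism $\mathcal M$ with distortion at most $\Delta$. The following *reference experiment* describes what a holder who knew $\theta$ could do.

1. Draw $\theta$ from the prior, and draw $\theta'$ by running $\mathcal M$ on $\theta$.
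2. Draw $n$ independent pairs $(x_i,z_i)$ from an optimal coupling of $\omega_\theta$ and $\omega_{\theta'}$. Such couplings can be chosen measurably [20, Cor. 5.22]. Call the two datasets $X$ and $Z$.
3. Using fresh randomness, draw $X'$ from the conditional law of $X$ given $Z$.

The pair $(\theta,X)$ has the law described in §III. We use three further properties.

- **(P1)** We have $\mathbb E\,d_n(X,Z)\le\Delta$, and hence $\mathbb E\,d_n(X,X')\le2\Delta$.
- **(P2)** The pairs $(X,X')$ and $(X',X)$ have the same law, since $X$ and $X'$ are i.i.d. given $Z$.
- **(P3)** An attacker who sees $Z$ or $X'$ succeeds with probability at most $\Pi_{g,\epsilon}(\mathcal M)$. Indeed, given $(\theta,\theta')$, the dataset $Z$ is an i.i.d. sample from $\omega_{\theta'}$. So both $Z$ and $X'$ can be simulated from $\theta'$.

Let $Q(x,\cdot)$ be the conditional law of $X'$ given $X=x$. The holder can sample from $Q$ without knowing $\theta$. It draws a parameter from the posterior given its dataset, runs $\mathcal M$ on that parameter, moves each record according to the coupling, and then performs step 3.

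One such move hides the drawn parameter, which need not be the true one. The mechanism therefore repeats the move a random number of times.

**Mechanism 1 (Resampling, with integer parameter $t\ge1$).**

1. Set $X_0=X$, and draw $\tau$ uniformly from $[t]$.
2. For $j=1,\dots,t$, propose a dataset $x'$ from $Q(X_{j-1},\cdot)$. Set $X_j=x'$ with probability $\alpha(X_{j-1},x')$, and $X_j=X_{j-1}$ otherwise, where
$$
\alpha(x,x')=\Big(1+\frac{d_n(x,x')}{2\Delta}\Big)^{-2}.
$$
3. Release $X_\tau$ if $d_n(X_0,X_\tau)\le t\Delta$. Otherwise release $X_0$.

The conversion uses neither the secret nor the tolerance.

**Theorem 2 (Conversion to a dataset mechanism).** *For every model in §III, every $n\ge1$, and every population mechanism $\mathcal M$ with distortion at most $\Delta$, Mechanism 1 is a dataset mechanism $\mathcal A$ with distortion at most $t\Delta$. It satisfies*
$$
\Pi_{g,\epsilon}(\mathcal A)\le\Pi_{g,\epsilon}(\mathcal M)+5t^{-1/3}\qquad\text{for all real-valued }g\text{ and all }\epsilon\ge0.
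$$
*Moreover, the released dataset has the same marginal law as $X$.*

By Theorem 1, this bound is optimal up to its constant for every sample size.

### B. Technique for Analyzing the Resampling Mechanism

We show that the law of the attacker's guess hardly changes when the chain starts one step later. By (P2) and the definition of $Q$, we may let a holder who knows $\theta$ take that step. After that step the secret is protected, by (P3).

We need to compare the two laws on all intervals at once. The following lemma does this without a union bound.

**Lemma 2.** *Let $(X_j)_{j\ge0}$ be a stationary reversible Markov chain, and let $f$ be a real-valued function. Put $F^j_x(u)=\mathbb P(f(X_j)\le u\mid X_0=x)$, and*
$$
F_x=\frac1t\sum_{j=1}^{t}F_x^j,\qquad G_x=\frac1t\sum_{j=0}^{t-1}F^j_x.
$$
*Then*
$$
\mathbb E\,\sup_u\big(F_{X_0}(u)-G_{X_1}(u)\big)_+^3\le\frac3{2t}.
$$

*Proof.* Fix $m\ge1$. For $0\le i\le m$, define the martingale
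$$
M_i=\mathbb P\big(f(X_m)\le f(X_0)\mid X_0,\dots,X_i\big)=F_{X_i}^{m-i}\big(f(X_0)\big).
$$
It takes values in $[0,1]$, so $\sum_{i<m}\mathbb E(M_i-M_{i+1})^2\le\frac14$.

By reversibility and the Markov property, the conditional distribution function of $f(X_0)$ given $(X_i,X_{i+1})$ is $F^i_{X_i}$. With $j=m-i-1$, stationarity gives
$$
\mathbb E(M_i-M_{i+1})^2=e(i,j):=\mathbb E\int\big(F^{j+1}_{X_0}-F^j_{X_1}\big)^2\,dF^i_{X_0}.
$$
Thus $\sum_{i+j=m-1}e(i,j)\le\frac14$ for every $m$. The pairs with $1\le i\le t$ and $0\le j<t$ involve fewer than $2t$ values of $m$. Applying Jensen's inequality in $j$ and averaging in $i$,
$$
\mathbb E\int(F_{X_0}-G_{X_1})^2\,dF_{X_0}\le\frac1{t^2}\sum_{i=1}^t\sum_{j=0}^{t-1}e(i,j)\le\frac1{2t}. \tag{4}
$$

We finish with the classical comparison between the Kolmogorov and Cramér–von Mises distances. Let $F,G$ be distribution functions with $F(u)>G(u)$, and let $q(p)=\inf\{v:F(v)\ge p\}$. For $G(u)<p<F(u)$, we have $q(p)\le u$ and $F(q(p))\ge p$. Therefore
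$$
\int(F-G)^2\,dF=\int_0^1\big(F(q(p))-G(q(p))\big)^2dp\ \ge\ \int_{G(u)}^{F(u)}(p-G(u))^2\,dp=\frac{(F(u)-G(u))^3}{3}.
$$
Combining this with (4) proves the lemma. ∎

**Proof of Theorem 2.** The distortion bound holds by construction.

By (P2) and the symmetry of $\alpha$, the chain $(X_j)$ is stationary and reversible. So $(X_0,X_\tau)$ and $(X_\tau,X_0)$ have the same law. The test in step 3 is symmetric, so the output has the law of $X$.

*The test rarely fails.* Let $\ell_j=d_n(X_{j-1},X_j)$. For all $x,x'$, we have $\alpha\,d_n\le\Delta/2$ and $\alpha\,d_n^2\le4\Delta^2$. These bound the conditional mean and second moment of $\ell_j$ given the past. Hence $\sum_{j\le t}\ell_j$ is at most $t\Delta/2$ plus a centered martingale of variance at most $4t\Delta^2$. By Chebyshev's inequality,
$$
\mathbb P\big(d_n(X_0,X_\tau)>t\Delta\big)\le16/t.
$$

*Comparison of two attackers.* Fix $g$, $\epsilon$ and a deterministic attacker $\hat g$. Let $I_\theta=[g(\theta)-\epsilon,g(\theta)+\epsilon]$. Let $\mu_x$ and $\nu_x$ be the laws of $\hat g(X_\tau)$ and $\hat g(X_{\tau-1})$ given $X_0=x$.

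The chain depends on $\theta$ only through $X$. So $\hat g$ succeeds against $\mathcal A$ with probability at most $\mathbb E\,\mu_X(I_\theta)+16/t$. This expectation depends only on the law of $(\theta,X)$, and we evaluate it in the reference experiment.

In that experiment, an attacker who sees $X'$ can draw a guess from $\nu_{X'}$. By (P3),
$$
\mathbb E\,\nu_{X'}(I_\theta)\le\Pi_{g,\epsilon}(\mathcal M).
$$

Define
$$
h_1(x,x')=\sup_u\big(\mu_x(-\infty,u]-\nu_{x'}(-\infty,u]\big)_+,\qquad
h_2(x,x')=\sup_u\big(\mu_x[u,\infty)-\nu_{x'}[u,\infty)\big)_+.
$$
Every probability measure $\mu$ satisfies $\mu[a,b]=\mu(-\infty,b]+\mu[a,\infty)-1$. Hence
$$
\mu_X(I_\theta)-\nu_{X'}(I_\theta)\le h_1(X,X')+h_2(X,X').
$$
The right side no longer involves $\theta$.

Apply Lemma 2 with $f=\hat g$ and with $f=-\hat g$. For $h\in\{h_1,h_2\}$, the definition of the first transition gives
$$
\mathbb E\big[\alpha(X,X')\,h(X,X')^3\big]\le\mathbb E\,h(X_0,X_1)^3\le\frac3{2t}.
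$$
By (P1), $\mathbb E\,\alpha(X,X')^{-1/2}\le2$. Hölder's inequality now gives
$$
\mathbb E\,h(X,X')\le\big(\mathbb E\,\alpha h^3\big)^{1/3}\big(\mathbb E\,\alpha^{-1/2}\big)^{2/3}\le(6/t)^{1/3}.
$$

The total loss is at most $2(6/t)^{1/3}+16/t$. For $t\ge125$, this is less than $5t^{-1/3}$. For $t<125$, the claimed bound exceeds $1$. ∎

The proof used $\mathcal M$ only through the joint law of $(\theta,X,Z)$. It therefore also bounds the gap between the two observation models of [8].

**Corollary 1 (Full data versus output perturbation).** *Let $(\theta,X,Z)$ have any joint law, where $X$ and $Z$ lie in a complete separable metric space and $\mathbb E\,d(X,Z)\le\Delta$. For each integer $t\ge1$, one can generate $Y$ from $X$ alone so that $d(X,Y)\le t\Delta$ and the following holds. For every real-valued $g$ and every $\epsilon\ge0$, the best probability of guessing $g(\theta)$ within $\epsilon$ from $Y$ exceeds that from $Z$ by at most $5t^{-1/3}$.*

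### C. Mechanisms for a Single Secret

A mechanism designed for one pair $(g,\epsilon)$ can achieve a faster rate. It can also benefit from a rough estimate of the secret. For $r>0$ and $0<\delta<1$, call $g$ *$(r,\delta)$-estimable* if some function $\hat g_0$ satisfies $\mathbb P(|\hat g_0(X)-g(\theta)|>r)\le\delta$.

**Theorem 3 (One secret).** *Let $\mathcal X$ be finite, let $g$ be bounded, and let $\epsilon>0$. Suppose $\mathcal M$ has distortion at most $\Delta$ and $\Pi_{g,\epsilon}(\mathcal M)\le T$.*

*(a) For every $t>0$, some dataset mechanism has distortion at most $t\Delta$ and*
$$
\Pi_{g,\epsilon}(\mathcal A)\le2T+16/t.
$$
*If distinct values of $g$ are more than $2\epsilon$ apart, the bound improves to $T+8/t$.*

*(b) Suppose that $\mathcal X$ has diameter at most $1$ and that $g$ is $(r,\delta)$-estimable. Then some dataset mechanism has $\Pi_{g,\epsilon}(\mathcal A)\le14T+4\delta$ and distortion at most*
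$$
48\Big\lceil\frac r{2\epsilon}\Big\rceil\Big(2\Delta+\frac{\ln(1/\delta)}n\Big).
$$

The proof is in Appendix B. Neither bound depends on $|\mathcal X|$.

## VI. Case Study: Secret = Mean

Let $g(\theta)=\int f\,d\omega_\theta$ for a feature $f:\mathcal X\to[0,1]$. This covers the mean of a bounded column and the fraction of records in a category. The other columns may depend on the secret in any way. We give a lower bound first.

**Proposition 1 (Lower bound, secret = mean).** *Let $C\ge1$, let $T=1/m$ for an integer $m\ge8C$, let $0<\epsilon\le T/12$, and let $n\ge1$. There is a model with binary records under normalized Hamming distance, whose secret is the mean of the first column, with the following properties.*

- *For some $\Delta\in[T,2T]$, a population mechanism has privacy $T$ and distortion at most $\Delta$.*
- *Every dataset mechanism with $\Pi_{g,\epsilon}(\mathcal A)\le CT$ has distortion at least*
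$$
\frac{\Delta}{32C\,(T+8\epsilon\sqrt n)}.
$$

The proof is in Appendix C. For $t\ge1$, take $C=3$, $m=\lceil192t\rceil$ and $\epsilon=T/(12\sqrt n)$. Then distortion $t\Delta$ forces $\Pi_{g,\epsilon}(\mathcal A)>2T+1/\lceil192t\rceil$. So the order $1/t$ in Theorem 3(a) is optimal.

**Proposition 2 (Upper bound, secret = mean).** *Let $\mathcal X$ be finite with diameter at most $1$, and let $\epsilon>0$. Suppose $\mathcal M$ has distortion at most $\Delta$ and $\Pi_{g,\epsilon}(\mathcal M)\le T<1$. Then some dataset mechanism achieves privacy $18T$ with distortion at most $\Delta/T$. If $n\Delta\ge\ln(1/T)$, privacy $18T$ is also achievable with distortion at most*
$$
144\left\lceil\sqrt{\frac{\ln(2/T)}{8n\epsilon^2}}\ \right\rceil\Delta.
$$

*Proof.* For the first claim, take $t=1/T$ in Theorem 3(a). For the second, Hoeffding's inequality shows that $g$ is $(r,T)$-estimable with $r=\sqrt{\ln(2/T)/(2n)}$. Apply Theorem 3(b). ∎

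Suppose that $\epsilon\sqrt n\le1$ and $n\ge\ln(1/T)/T$. Within the range of Proposition 1, the worst-case distortion factor for privacy $18T$ is then $1/(T+\epsilon\sqrt n)$, up to a factor $O(\sqrt{\ln(2/T)})$.

When the sampling error is small compared with $\epsilon$ and $\Delta$, a single posterior draw suffices.

**Mechanism 2 (For secret = mean, with many samples).** Fix $\delta\in(0,1)$, and let $r=\sqrt{\ln(2/\delta)/(2n)}$. Draw $\tilde\theta$ from the posterior given $X$, and run $\mathcal M$ on $\tilde\theta$. Move the records according to the optimal coupling to obtain $Z$. Release $Z$ if $d_n(X,Z)\le\Delta+r$, and release $X$ otherwise.

**Proposition 3.** *If $\mathcal X$ has diameter at most $1$, Mechanism 2 has distortion at most $\Delta+r$ and*
$$
\Pi_{g,\epsilon}(\mathcal A)\le\Pi_{g,\epsilon+2r}(\mathcal M)+3\delta.
$$

*Proof.* The triple $(\tilde\theta,X,Z)$ has the law of $(\theta,X,Z)$ in the reference experiment. By Hoeffding's inequality, the test fails with probability at most $\delta$. The sample mean of $f$ is within $r$ of both $g(\theta)$ and $g(\tilde\theta)$, except with probability at most $2\delta$. Outside these events, a guess within $\epsilon$ of $g(\theta)$ is a guess from $Z$ within $\epsilon+2r$ of $g(\tilde\theta)$. Now apply (P3). ∎

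## VII. Discussion and Future Work

Theorems 1 and 2 determine, up to a constant, the worst-case loss in running a population mechanism on samples while retaining all of its guarantees. Several questions remain open.

**Knowledge of the prior.** Our mechanisms use the prior that defines the privacy metric. We prove no guarantee when that prior is wrong.

**Computation.** Mechanism 1 makes $t$ calls to a sampler for $Q$, which involves posterior sampling and optimal transport. Theorem 3 solves a linear program indexed by pairs of datasets. It would be useful to find efficient versions for structured families.

**One secret without the factor two.** For a single general real-valued secret, our results place the optimal purely additive loss between orders $1/t$ and $t^{-1/3}$. They do not close this gap. The construction in Theorem 1 needs many secrets, whose candidate values are only slightly more than $2\epsilon$ apart.

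**Joint guesses.** Theorem 2 protects each real-valued secret separately. Lemma 2 uses the order of the real line, so it does not bound the probability of guessing several secrets together within given tolerances.

## References

[1] Z. Lin, S. Wang, V. Sekar, and G. Fanti, "Summary statistic privacy in data sharing," arXiv:2303.02014, 2023.

[2] S. Singh and B. Póczos, "Minimax distribution estimation in Wasserstein distance," arXiv:1802.08855, 2018.

[3] W. Zhang, O. Ohrimenko, and R. Cummings, "Attribute privacy: Framework and mechanisms," in *Proc. ACM FAccT*, 2022.

[4] M. Chen and O. Ohrimenko, "Protecting global properties of datasets with distribution privacy mechanisms," arXiv:2207.08367, 2022.

[5] S. Wang, R. Wei, M. Ghassemi, E. Kreacic, and V. K. Potluru, "Guarding multiple secrets: Enhanced summary statistic privacy for data sharing," arXiv:2405.13804, 2024.

[6] S. Wang, Z. Lin, and G. Fanti, "Statistic maximal leakage," arXiv:2411.18531, 2024.

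[7] S. Wang, Z. Lin, and G. Fanti, "QuanText: Protecting dataset-level secrets in textual data sharing," arXiv:2609.17995, 2026.

[8] Y. Wang, Y. O. Basciftci, and P. Ishwar, "Privacy-utility tradeoffs under constrained data release mechanisms," arXiv:1710.09295, 2017.

[9] Q. Zhou and J. Mareček, "Group-blind optimal transport to group parity and its constrained variants," arXiv:2310.11407, 2023.

[10] M. Diaz, H. Wang, F. P. Calmon, and L. Sankar, "On the robustness of information-theoretic privacy measures and mechanisms," arXiv:1811.06057, 2018.

[11] M. A. Tanner and W. H. Wong, "The calculation of posterior distributions by data augmentation," *J. Amer. Statist. Assoc.*, vol. 82, 1987.

[12] A. Naor, Y. Peres, O. Schramm, and S. Sheffield, "Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces," *Duke Math. J.*, vol. 134, 2006.

[13] V. Pestov, "On free actions, minimal flows, and a problem by Ellis," *Trans. Amer. Math. Soc.*, vol. 350, 1998.

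[14] OpenAI, "Nontrivial Markov type forces superreflexivity," preprint, github.com/openai/math, 2026.

[15] N. García Trillos, M. Jacobs, and J. Kim, "The multimarginal optimal transport formulation of adversarial multiclass classification," arXiv:2204.12676, 2022.

[16] S. Dai et al., "Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker," arXiv:2302.10722, 2023.

[17] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. System Sci.*, vol. 71, 2005.

[18] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *Proc. SODA*, 2020.

[19] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, 1963.

[20] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

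## Appendix A. Proof of Lemma 1

There are at most $4^m$ pairs $(A,B)$ of equal size. For each pair, let $f_{A,B}$ range over $[0,1]$-valued functions on increasing $|A|$-tuples from $[R]$. The finite minimax theorem gives
$$
\min_{\text{law of }U}\ \sum_{A,B}d_{\rm TV}(U_A,U_B)=\max_{(f_{A,B})}\ \min_{u_1<\dots<u_m}\ \sum_{A,B}\big(f_{A,B}(u_A)-f_{A,B}(u_B)\big).
$$
Fix the functions, and round their values down to multiples of $\delta4^{-m}$. This gives at most $4^m$ colorings of tuples, with a number of colors that depends only on $m$ and $\delta$.

By the finite Ramsey theorem, if $R$ is large enough in terms of $m$ and $\delta$, some $m$-element subset of $[R]$ is monochromatic for all these colorings. For the corresponding sequence $u$, each summand is at most $\delta4^{-m}$. So the displayed value is at most $\delta$. ∎

## Appendix B. Proof of Theorem 3

### A. A Stable Choice of Attacker

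Write $B(x,\rho)$ for a closed ball, and $|a|$ for the sum of the entries of a nonnegative vector $a$.

**Lemma 3.** *Let $a$ map a finite metric space into $[0,\infty)^J$, where $J$ is finite, and let $D>0$. There is a map $b$ into $[0,\infty)^J$ such that:*

1. *$b(x)$ is a convex combination of the vectors $a(y)$ with $y\in B(x,D)$;*
2. *$|b(x)|\le2|a(x)|$;*
3. *$|b_s(x)-b_s(z)|\le8\,d(x,z)\,|a(z)|/D$ for all $s\in J$, whenever $d(x,z)\le D/2$.*

*Proof.* For $\xi\in[1,2]^J$, let
$$
h_\rho(x,\xi)=\min_{y\in B(x,\rho)}\langle\xi,a(y)\rangle,
$$
and let $y^*$ be a minimizer. Define $b(x)=\mathbb E\,a(y^*)$, where $\rho$ is uniform on $[D/2,D]$ and $\xi$ is independent and uniform on $[1,2]^J$.

Property 1 is immediate. Property 2 follows from
$$
|a(y^*)|\le\langle\xi,a(y^*)\rangle\le\langle\xi,a(x)\rangle\le2|a(x)|.
$$

For property 3, put $H(x,\xi)=\frac2D\int_{D/2}^Dh_\rho(x,\xi)\,d\rho$. The function $h_\rho(x,\cdot)$ is a minimum of finitely many linear functions, and $\partial h_\rho/\partial\xi_s=a_s(y^*)$ almost everywhere. Integrating over $\xi_s$ gives
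$$
b_s(x)=\mathbb E\big[H(x,\xi)|_{\xi_s=2}-H(x,\xi)|_{\xi_s=1}\big]. \tag{5}
$$

Let $u=d(x,z)\le D/2$. Since $B(x,\rho)\subseteq B(z,\rho+u)$, we have $h_\rho(x,\xi)\ge h_{\rho+u}(z,\xi)$. Also, $h_\rho$ is nonnegative and nonincreasing in $\rho$. Therefore
$$
H(z,\xi)-H(x,\xi)\le\frac2D\int_{D/2}^D\big(h_\rho(z,\xi)-h_{\rho+u}(z,\xi)\big)\,d\rho\le\frac{2u}D\,h_{D/2}(z,\xi).
$$
The same holds with $x$ and $z$ exchanged. Both $B(x,D/2)$ and $B(z,D/2)$ contain $z$, so both values of $h_{D/2}$ are at most $2|a(z)|$. Hence $|H(x,\xi)-H(z,\xi)|\le4u|a(z)|/D$, and (5) gives property 3. ∎

### B. Reduction to Exact Guessing

Cut $\mathbb R$ into consecutive half-open cells of length $2\epsilon$. Let $S$ be the index of the cell containing $g(\theta)$; it takes finitely many values. Let $V(\cdot)$ be the best probability of guessing $S$ from the output of a mechanism. Then
$$
V\le\Pi_{g,\epsilon}\le2V. \tag{6}
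$$
The first inequality follows by guessing the midpoint of a cell. The second holds because a closed interval of length $2\epsilon$ meets at most two cells. If distinct values of $g$ are more than $2\epsilon$ apart, we may instead take $S=g(\theta)$ in part (a), and then $V=\Pi_{g,\epsilon}$.

Let $p_x$ be the posterior law of $S$ given $X=x$. Let $\mathcal A$ minimize $V$ among dataset mechanisms with distortion at most $D$. A randomized attacker assigns to each $y\in\mathcal X^n$ a probability vector $a(y)$ on the values of $S$. By the finite minimax theorem, some such attacker satisfies
$$
V(\mathcal A)=\mathbb E\min_{y\in B(X,D)}\langle p_X,a(y)\rangle, \tag{7}
$$
where balls are taken in the metric $d_n$. All expectations below refer to the reference experiment. As in (P3), any guess of $S$ from $Z$ succeeds with probability at most $V(\mathcal M)\le T$.

### C. Proof of Part (a)

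Take $D=t\Delta$, and apply Lemma 3 to $a$. Each $b(x)$ is a probability vector. Property 3 then holds at all distances, because its right side exceeds $1$ when $d_n(x,z)>D/2$. By (7), property 1 and (P1),
$$
V(\mathcal A)\le\mathbb E\,b_S(X)\le\mathbb E\,b_S(Z)+\frac8D\,\mathbb E\,d_n(X,Z)\le T+\frac8t.
$$
Both claims follow from the reduction above. ∎

### D. Proof of Part (b)

Put
$$
w=\lceil r/(2\epsilon)\rceil,\qquad \Delta'=2\Delta+\ln(1/\delta)/n,\qquad D=48w\Delta'.
$$
Given $(\theta,\theta')$, the distances $d(x_i,z_i)$ are independent, lie in $[0,1]$, and have mean at most $\Delta$. So each has $\mathbb E\,e^{d(x_i,z_i)}\le1+(e-1)\Delta\le e^{2\Delta}$. Markov's inequality gives $\mathbb P(d_n(X,Z)>\Delta')\le\delta$.

Group the cells into consecutive blocks of $w$. Let $J_c$ be the set of cells in blocks $c-1$, $c$ and $c+1$, and let $c(X)$ be the block containing $\hat g_0(X)$. Each block has length at least $r$. So the event $E=\{S\in J_{c(X)}\}$ has probability at least $1-\delta$.

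For each $c$, let $a^c$ be the restriction of $a$ to the coordinates in $J_c$. Let $b^c$ be the map given by Lemma 3, extended by zero outside $J_c$. Each cell lies in three of the sets $J_c$. By property 2, the vector $b=\sum_cb^c$ therefore has total mass at most $6$. Hence $\mathbb E\,b_S(Z)\le6T$.

In (7), the coordinates outside $J_{c(X)}$ contribute at most $\delta$. Property 1 gives
$$
V(\mathcal A)\le\mathbb E\big[b_S^{c(X)}(X)\,\mathbf 1_E\big]+\delta.
$$
The entries of $b^c$ are at most $1$. Applying property 3 on the event $d_n(X,Z)\le\Delta'$,
$$
V(\mathcal A)\le\mathbb E\,b_S(Z)+\frac{8\Delta'}D\,\mathbb E\big[|a^{c(X)}(Z)|\,\mathbf 1_E\big]+2\delta.
$$

Draw a guess $\hat S$ from $a(Z)$. The last expectation is at most $\mathbb P(|\hat S-S|<3w)$. This is at most $6wT$, since each fixed shift of $\hat S$ equals $S$ with probability at most $T$. Hence $V(\mathcal A)\le7T+2\delta$, and (6) completes the proof. ∎

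## Appendix C. Proof of Proposition 1

*The model.* Let $L=\lfloor m/(4C)\rfloor$ and $k=m+L-1$. Then $L\ge m/(8C)$ and $m\le k+1\le2m$. Records lie in $\{0,1\}^{1+k}$.

Draw a uniform $L$-element set $B\subseteq[k]$ and a uniform element $S\in B$. Given $\theta=(S,B)$, the first bit of a record is Bernoulli with mean
$$
\mu_S=\tfrac14+3\epsilon S\in\big[\tfrac14,\tfrac34\big].
$$
The other $k$ bits form the indicator vector $\mathbf 1_B$. The secret is $\mu_S$.

*The population mechanism.* Release the distribution whose first bit is fair and whose other bits are $\mathbf 1_{B\setminus\{S\}}$. The distortion is at most $\Delta=2/(k+1)$, which lies in $[T,2T]$. Given the release, $S$ is uniform on $m$ values. Their means are more than $2\epsilon$ apart, so the privacy is $T$.

*Guessing from the original dataset.* The dataset is informative about $S$ only through $B$ and the number of ones in the first column. Let $p_\mu$ be the binomial mass function with parameters $n$ and $\mu$. Since $S$ is uniform on $B$, any guess of $S$ from $X$ succeeds with probability at most $\frac1L\sum_j\max_{s\in[k]}p_{\mu_s}(j)$.

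For $\mu\in[\frac14,\frac34]$, the Cauchy–Schwarz inequality gives
$$
\sum_j\big(\partial_\mu p_\mu(j)\big)_+=\frac{\sum_jp_\mu(j)\,|j-n\mu|}{2\mu(1-\mu)}\le\frac12\sqrt{\frac n{\mu(1-\mu)}}\le\frac{2\sqrt n}{\sqrt3}.
$$
Also, $\max_sp_{\mu_s}(j)\le p_{\mu_1}(j)+\int_{\mu_1}^{\mu_k}(\partial_\mu p_\mu(j))_+\,d\mu$. Summing over $j$ and using $\mu_k-\mu_1\le3\epsilon k$, the guessing probability is at most
$$
\beta=\frac{1+4k\epsilon\sqrt n}{L}.
$$

*The attack.* Suppose $\mathcal A$ has distortion at most $t\Delta$, where $t>0$. Let $\bar z\in[0,1]^k$ be the average of the last $k$ bits over the released records. Then $\|\bar z-\mathbf 1_B\|_1\le2t$.

Someone who sees $X$ can run $\mathcal A$ and guess $s$ with probability $|\bar z_s-\mathbf 1_B(s)|/(2t)$. These probabilities sum to at most $1$, so this guess succeeds with probability at most $\beta$. Hence $\mathbb E(1-\bar z_S)\le2t\beta$.

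An attacker who sees only the release can guess $\mu_s$ with probability $\bar z_s/(L+2t)$. These probabilities also sum to at most $1$. Therefore
$$
\Pi_{g,\epsilon}(\mathcal A)\ge\frac{1-2t\beta}{L+2t}.
$$

If $t<1/(4\beta)$, then $2t<L/2$, and the right side exceeds $1/(3L)>CT$. So privacy $CT$ requires
$$
t\ \ge\ \frac{L}{4(1+4k\epsilon\sqrt n)}\ \ge\ \frac1{32C\,(T+8\epsilon\sqrt n)}.\qquad∎
$$
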